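# A Short Proof of the Tight Bound for the Online $k$-Canadian Traveler Problem with $k\ge 2$ Uncertain Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must travel from $O$ to $D$ in an undirected graph in which $k$ specified edges have unknown costs. Each such cost is revealed at an end-node of its edge. Shiri and Salman stated that the optimal deterministic competitive ratio is $\min\{d_1/p_1,\,2k-1\}$, where $d_1$ is the $O$–$D$ distance without the uncertain edges and $p_1>0$ is the distance when they are free. We give a short proof of this bound for $k\ge2$ on arbitrary undirected graphs. Our strategy inspects the uncertain edges in order of distance from $O$ and uses a single stopping test. We also show that two departures from the original statement are unavoidable. For $k=1$ the optimal ratio is $\min\{d_1/p_1,\,1+2p_1/d_1\}$, and for $k\ge 2$ the original pessimistic strategy, as printed, can exceed the bound.

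**Keywords:** $k$-CTP, uncertain edges, online strategies, deterministic strategies, competitive ratio

## 1. Introduction

The online $k$-Canadian Traveler Problem ($k$-CTP) models travel through a network whose condition is discovered on the way. In its classical form, up to $k$ edges at unknown locations are blocked. Shiri and Salman [1] introduced a variant in which the doubtful edges are known but their costs are not. This is the position of a rescue team that knows which roads are vulnerable but has not yet seen the damage. This paper gives a simpler route to their main result, the tight bound for a single agent.

### 1.1 The online $k$-CTP with uncertain edges

The input is a finite undirected graph with a source $O$, a destination $D$, and $k$ marked *uncertain edges*. All other edges are *deterministic*, and their costs are given. The agent starts at $O$, sees the cost of an uncertain edge once she stands at either of its end-nodes, and wants to reach $D$ cheaply. As in [1], this problem is called the S-$k$-CTP-U.

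### 1.2 Competitive analysis

Let $z$ be the *offline optimum*, that is, the $O$–$D$ distance under the true costs. A strategy is *$c$-competitive* if it pays at most $cz$ for all values of the uncertain costs [2]. The least such $c$ is its *competitive ratio*.

### 1.3 Previous studies

#### 1.3.1 Blockages at unknown locations

The CTP is due to Papadimitriou and Yannakakis [3]. Westphal [4] proved that the optimal deterministic ratio for the $k$-CTP is $2k+1$. His lower bound uses parallel paths, and his *backtrack* strategy returns to $O$ after each failed attempt. Bampis, Escoffier and Xefteris [5] interrupt that strategy with a threshold test in a model with predictions. Nguyen and Akella [6] obtain the ratio $2k-1$ on $k$ disjoint paths, each of which is either open or blocked.

#### 1.3.2 Uncertain costs at known locations

The only earlier treatment of the S-$k$-CTP-U that we know is [1]. Its Theorem 1.1 gives the lower bound $\min\{d_1/p_1,2k-1\}$, and its Theorem 1.2 asserts that the *pessimistic strategy* attains this bound. That strategy follows paths that would be shortest if all unexplored edges were free. After each inspection it tests two conditions involving accumulated costs, and a separate comparison handles the last edge. The analysis has three scenarios, each with its own estimates of these sums.

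### 1.4 Our contributions

1. For $k\ge2$, we prove that the ratio $\min\{d_1/p_1,2k-1\}$ is attainable on every undirected graph and is tight. The simplification comes from always inspecting the uncertain edge nearest to $O$. Every inspection trip then follows a true shortest path of cost at most $z$. One stopping test suffices, and it involves neither $k$ nor the accumulated cost.
2. We show that Theorem 1.2 of [1] cannot be proved word for word. For $k=1$, the bound is false, and we determine the correct one. For each $k\ge2$, the printed pessimistic strategy has ratio arbitrarily close to $2k+1$ on some graphs, so the strategy has to be changed.

Several ingredients are borrowed. Returning to $O$ and charging at most $2z$ per trip is Westphal's idea [4]. The lower-bound construction and the initial comparison of $d_1/p_1$ with $2k-1$ come from [1]. So does the idea that rejecting an optimal route forces the earlier trips to be shorter than $z/3$. The order of inspection is that of Dijkstra's algorithm [7], and best-first search by a traveling agent was studied by Felner et al. [8]. The proofs below rely on no cited result.

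Section 2 fixes the notation, Section 3 proves the tight bound, and Section 4 gives the two corrections. Section 5 concludes.

## 2. Preliminaries

We make the following assumptions.

1. Deterministic costs are finite and nonnegative. Uncertain costs lie in $[0,\infty]$, where $\infty$ means *blocked* (the value $M$ in [1]).
2. Costs do not change over time.
3. Some $O$–$D$ path uses only deterministic edges.

In [1], $O$ and $D$ are assumed to stay connected after the removal of any $k$ edges. Our upper bounds need only Assumption 3, and all our examples satisfy the stronger assumption.

Let $D_1$ be a cheapest $O$–$D$ path of deterministic edges, and let $d_1$ be its cost. Let $p_1$ be the $O$–$D$ distance when all uncertain costs are set to $0$. Then $p_1\le z\le d_1$. Put $\rho=d_1/p_1$, with $\rho=\infty$ if $p_1=0$. As in [1], a guarantee is *optimal* if no better one holds for all graphs with the given $k$, $p_1$ and $d_1$.

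We write $\operatorname{dist}$ for distance under the true costs. At any moment:

- an uncertain edge is *unexplored* if neither of its end-nodes has been visited;
- a path is *known* if it has no unexplored edge;
- a node is a *target* if it is $D$ or an end-node of an unexplored edge.

The set of targets can only shrink.

## 3. Single-agent $k$-CTP with uncertain edges

We begin with the lower bound, using the adversary of [1].

**Theorem 1.** Let $k\ge1$ and $0<p\le d$. There is a graph with $k$ uncertain edges, $p_1=p$ and $d_1=d$, on which every deterministic strategy has competitive ratio at least $\min\{d/p,\,2k-1\}$.

**Proof.** Join $O$ to $D$ by a deterministic edge of cost $d$. For $i=1,\dots,k$, add a node $v_i$, a deterministic edge $(O,v_i)$ of cost $p$, and an uncertain edge $(v_i,D)$.

Block the uncertain edges at the first $k-1$ distinct nodes $v_i$ that the strategy visits, and give all other uncertain edges cost $0$. Then $z=p$. The agent either uses the edge $(O,D)$ and pays at least $d$, or returns from $k-1$ dead ends before finding the open route and pays at least $2(k-1)p+p$. ∎

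### 3.1 Nearest-first strategy

- **Initialization.** If $\rho\le 2k-1$, take $D_1$ and stop. Otherwise put $u_0=O$ and $r_0=0$, and begin stage $0$.

- **Stage $i$.** The agent stands at $u_i$ and computes two paths.
  - The first is a cheapest known path from $u_i$ to $D$. Let $t_i$ be $r_i$ plus its cost.
  - The second is a cheapest known path from $O$ to the set of targets, ending at the first target it meets. Let $u_{i+1}$ be its last node and $r_{i+1}$ its cost.

  If
  $$t_i\le 3r_{i+1},\tag{1}$$
  she takes the first path to $D$ and stops. Otherwise she retraces her way to $O$ at cost $r_i$, takes the second path to $u_{i+1}$, and begins stage $i+1$.

Each stage needs only two shortest-path computations.

**Theorem 2.** For $k\ge2$, the nearest-first strategy is $\min\{\rho,\,2k-1\}$-competitive on every graph. By Theorem 1, this guarantee is optimal whenever $p_1>0$.

**Proof.** If $\rho\le2k-1$, the agent pays $d_1=\rho p_1\le\rho z$. Otherwise, we must show that her total cost $C$ is at most $(2k-1)z$.

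A true shortest path from $O$ to a target is known up to the first target on it. Hence $u_{i+1}$ is a target nearest to $O$ under the true costs, and $r_{i+1}=\operatorname{dist}(O,u_{i+1})$. The set of targets shrinks and always contains $D$, so
$$0=r_0\le r_1\le r_2\le\dots\le z.\tag{2}$$

If $u_{i+1}=D$, the route back through $O$ gives $t_i\le2r_i+r_{i+1}\le 3r_{i+1}$, and the test (1) succeeds. Thus every stage $i\ge1$ begins at an end-node $u_i$ of a newly explored edge $e_i$. The agent therefore stops at some stage $s\le k$, and her total cost is
$$C=2(r_1+\dots+r_{s-1})+t_s.\tag{3}$$
If $s<k$, then (1) and (2) give $C\le2(k-2)z+3z$, as required.

Now let $s=k$, so that $e_1,\dots,e_k$ are all the uncertain edges. Let $P$ be a true shortest $O$–$D$ path, and let $j\in\{0,\dots,k\}$ be the largest index with $u_j$ on $P$. Then $P$ avoids $e_{j+1},\dots,e_k$, so it is known from stage $j$ on. The agent can follow it from $u_j$, or return to $O$ and follow all of it. Hence
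$$t_j=z,\qquad t_i\le 2r_i+z\quad(j\le i\le k).\tag{4}$$
If $j=k$, then (2)–(4) give $C\le2(k-1)z+z$, as required.

If $j<k$, the test failed at stage $j$, so $r_1\le r_{j+1}<z/3$. Also $r_2<2z/3$: for $j\ge1$ we have $r_2\le r_{j+1}$, and for $j=0$ the failed test at stage $1<k$ gives $3r_2<t_1\le2r_1+z<2z$. Thus $r_1+r_2<z$, and (2)–(4) give
$$C\le 2(r_1+r_2)+2(r_3+\dots+r_k)+z\le 2z+2(k-2)z+z=(2k-1)z.\qquad ∎$$

## 4. Two corrections to the original statement

The proof of the tight bound is complete. This section explains why Theorem 2 assumes $k\ge2$ and why it concerns a new strategy.

### 4.1 One uncertain edge

For $k=1$, the formula of [1] gives the ratio $1$. The true value is larger whenever $1<\rho<\infty$. For example, it is $2$ when $\rho=2$.

**Proposition 3.** For $k=1$ and $p_1>0$, the optimal deterministic competitive ratio is $\min\{\rho,\,1+2/\rho\}$.

**Proof.** For the lower bound, use the graph of Theorem 1. If the agent first takes $(O,D)$, give the uncertain edge cost $0$. Her ratio is then $\rho$. If she first goes to $v_1$, block the edge. She then pays at least $2p_1+d_1$, while $z=d_1$.

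For the upper bound, taking $D_1$ gives the ratio $\rho$. Alternatively, the agent can walk to the nearest target $u_1$ of Section 3.1 and then take a cheapest known path to $D$. If $u_1=D$, she pays $z$.

Otherwise, every cost is known once she reaches $u_1$. Moreover $r_1\le p_1$, because a path that defines $p_1$ is deterministic up to its first target. If some true shortest $O$–$D$ path contains $u_1$, she pays $z$. If none does, then $z=d_1$, and she pays at most $2r_1+d_1\le(1+2/\rho)z$. ∎

### 4.2 The pessimistic strategy

We recall the relevant rules from Section 3.1 of [1]. Let $p_i$ and $d_i$ be defined like $p_1$ and $d_1$, with the first $i-1$ explored edges treated as deterministic. When $\rho>2k-1$, iteration $i$ follows a path that defines $p_i$ up to its first unexplored edge. For $i<k$, the agent then checks two conditions.

- Condition 1 lets her continue to $D$. It requires a cost inequality, and also that no uncertain edge remain on the selected path.
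- Condition 2 sends her back to $O$ and along a known path to $D$. It requires $2(p_1+\dots+p_i)+d_{i+1}<(2k-1)p_{i+1}$.

If both fail, she returns to $O$ for the next iteration. If the $k$th edge turns out to be blocked, she returns to $O$ and takes a shortest path.

**Proposition 4.** For every $k\ge2$ and $0<\varepsilon<1$, there is an instance with $z=1+\varepsilon$ on which the pessimistic strategy, as printed in [1], pays $2k+1+\varepsilon$.

**Proof.** Take a path $O,v_1,\dots,v_k,D$ whose first edge is deterministic with cost $1$ and whose other $k$ edges are uncertain. Through new nodes, add a deterministic $v_k$–$D$ path of cost $\varepsilon$, and $k+1$ internally disjoint deterministic $O$–$D$ paths of cost $2k$ each. Block $(v_k,D)$ and give the other uncertain edges cost $0$. Then
$$p_1=\dots=p_k=1,\qquad d_1=\dots=d_{k-1}=2k,\qquad d_k=z=1+\varepsilon .$$

Since $\rho=2k$, the agent begins to explore, and in iteration $i$ she walks to $v_i$. For $i<k$, Condition 1 fails because $(v_k,D)$ is still unexplored. Condition 2 fails because $2i+d_{i+1}>2k-1$. In iteration $k$ she finds the blockage. She therefore makes $k$ round trips of cost $2$ and then pays $1+\varepsilon$. ∎

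The gap in [1] is in Scenario 2 of the proof of Theorem 1.2. Inequality (5) there is deduced from the failure of Condition 1. However, that condition can also fail because the selected path contains another uncertain edge.

## 5. Conclusions

For $k\ge2$, inspecting the uncertain edges in order of distance from the source and stopping by the test $t_i\le3r_{i+1}$ gives the ratio $2k-1$. Together with the option of taking $D_1$ at once, this proves the tight bound $\min\{d_1/p_1,2k-1\}$ on general undirected graphs. For $k=1$, the tight bound is $\min\{d_1/p_1,1+2p_1/d_1\}$. We have not treated the multi-agent problems of [1], and it would be interesting to know whether the same order of inspection yields optimal strategies for them.
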